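\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\XL}{$\mathbb{X}$L}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Err}{\mathcal{E}_K}
\newcommand{\W}{\mathsf{W}_K}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{From Mixing Times to Exact Rates: The Worst-Case Convergence of
$\mathbb{X}$-Learning on Every Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of single-walker $\mathbb{X}$-Learning (\XL) on smooth non-convex losses, for every finite irreducible Markov chain that visits nodes in proportion to their data. The rate is set by the asymptotic variance and the relaxation time of the walk, while mixing only limits the step-size. Our upper and lower bounds match up to universal constants, and we identify the exact coefficient of $1/\sqrt K$, where $K$ is the number of jumps. For transition matrices chosen from the training history, we show that the $1/\sqrt K$ rate survives when their squared changes sum to $O(\sqrt K)$, and that this threshold is sharp.
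\end{abstract}

\section{Introduction}

Edge devices hold much of the data used in machine learning (ML), and many of them can communicate only with nearby devices. One way to train in such networks is to pass the model from device to device. Each transfer then consumes time and energy, so a designer needs to know how many transfers a given routing rule requires.

\subsection{Distributed ML via Random Walks}
Salihovic, Abdisarabshali, Langberg and Hosseinalipour~\cite{XL} introduced \XL\ as a general architecture of this kind. A \textit{walker} carries a model, runs several stochastic gradient descent (SGD) iterations at its current node, and jumps to a neighbor. It may keep a state, vary the length of its visits, and revise its transition matrix as it learns.

\subsection{The Existing Guarantee for \XL}
Theorem~1 of~\cite{XL} bounds the average squared gradient norm over $K$ jumps, assuming that this squared norm never exceeds $G^2$. It charges every jump for the gap between the visited node and the data weights. This charge does not vanish: with $N$ equally sized datasets, its term $(g)$ is at least $24(N-1)G^2$. Corollary~1 of~\cite{XL} states an $O(1/\sqrt K)$ bound for a stationary ergodic walk. That bound contains no parameter of the chain, because its proof treats the current node as independent of the current model. We show in Sec.~\ref{sec:tight} that such a parameter is needed. Time-varying transition matrices are left as an open direction in~\cite{XL}.

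\subsection{From Mixing Times to Exact Rates}
The usual way to account for the dependence is to multiply the data heterogeneity by a mixing time. We show that the correct quantities are the \textit{asymptotic variance} $\nu$ and the \textit{relaxation time} $\kappa$ of the walk. Let $\beta$ be the smoothness, $\Delta$ the initial loss gap, $\X^2$ the mean-square heterogeneity, $\sigma^2$ the SGD noise, and $\ell$ the number of SGD iterations per visit. With the best constant step-size, the worst-case error of \XL\ is
\begin{equation}\label{eq:intro1}
\Big(\sqrt{2\beta\Delta\,(\nu\X^2+\sigma^2/\ell)}+o(1)\Big)\Big/\sqrt K .
\end{equation}
For a stateless walker, the number of jumps needed to reach a small error $\eps$ is, up to universal constants,
\begin{equation}\label{eq:intro2}
\mathsf K_0(\eps)=\beta\Delta\left(\frac{\nu\X^2+\sigma^2/\ell}{\eps^2}+\frac{\kappa\X}{\eps^{3/2}}\right).
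\end{equation}
Both formulas hold for each chain separately, including non-reversible and periodic chains.

\section{Related Work, Contributions, and Formulation}

\subsection{Related Work}

\noindent\textbf{(1) Markov Chain SGD:}
With one SGD iteration per visit, \XL\ is Markov chain SGD~\cite{Johansson,SunSunYin}. For non-convex losses, Even~\cite{Even} proved a bound whose main term is $\widetilde O(\sqrt{\beta\Delta\X^2t_{\rm mix}/K})$. It requires aperiodicity and a uniform dissimilarity bound at each node, and its $\Delta$ includes the largest squared dissimilarity divided by $\beta$. Randomized batching also gives complexity linear in $t_{\rm mix}$, up to logarithms~\cite{Dorfman,Beznosikov}. Recent work treats Polyak--{\L}ojasiewicz losses~\cite{Sarkar} and mirror descent along periodic chains~\cite{Biyikoglu}. Lower bounds for general first-order methods, and faster variance-reduced methods, appear in~\cite{Even,SunWei1,SunWei2}. The multi-walk bound of~\cite{Gholami} displays no chain parameter in its leading term. For one walk, \eqref{eq:intro1} shows that its hidden constant must depend on the chain.

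\head{(2) SGD with Arbitrary Orderings:}
The closest analysis to ours is that of Koloskova, Doikov, Stich and Jaggi~\cite{Koloskova}. From them we take the idea of studying windows whose length is inversely proportional to the step-size. Their noise parameter is conditioned on the least favorable past. On a bounded-degree expander with one atypical node, it is at least of order $N\X^2$, which puts a factor $\sqrt N$ in the complexity. For deterministic cyclic orders, an upper bound with the $\eps^{-3/2}$ term of~\eqref{eq:intro2} is known~\cite{Mishchenko,Koloskova}. For independent sampling, the $\eps^{-2}$ term and its tightness are classical~\cite{Ghadimi,Drori}.

\head{(3) Asymptotic Variance and Relaxation:}
Hu, Doshi and Eun~\cite{Hu} rank walks by asymptotic variance, using a central limit theorem for SGD near a minimizer. The relaxation time of a non-reversible chain that we use is due to Chatterjee~\cite{Chatterjee}, who showed that it governs empirical averages of a fixed function. Our lower bound adapts estimates of that type.

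\head{(4) Adaptive Transition Matrices:}
Karimi et al.~\cite{Karimi} obtain non-convex rates for model-dependent matrices under a Lipschitz condition on the solution of the Poisson equation. Singh et al.~\cite{Singh} assume Lipschitz dependence on the iterate and a prescribed rate of change in time. The martingale decomposition behind these works and ours is classical~\cite{Benveniste,Andrieu}.

\subsection{Contributions}
\textbf{(Contribution~1):} We prove a finite-time bound in terms of $\nu$ and $\kappa$. It has no logarithmic factor, needs no gradient bound, and uses only the mean-square heterogeneity along the run. Its main ingredient is a decoupling inequality (Lemma~\ref{lem:dec}). For nonnegative losses, no heterogeneity assumption is needed.
\textbf{(Contribution~2):} We prove convergence for transition matrices that depend on the history in any way, under a condition on their squared changes.
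\textbf{(Contribution~3):} We prove matching lower bounds. To our knowledge, \eqref{eq:intro1} and~\eqref{eq:intro2} are the first exact non-convex rates for this algorithm that hold chain by chain.

\subsection{Formulation of \XL}\label{sec:form}
Let $\mathcal U$ be a set of $N\ge2$ nodes. Node $u$ holds a fraction $p_u>0$ of the data and has loss $\LL_u:\mathbb R^M\to\mathbb R$. The global loss is $\LL=\sum_up_u\LL_u$. The walker has a state $s_k$ in a finite set $\mathcal S$. Each state $s$ determines a node, whose loss we write as $\LL_s$. The walker is \textit{stateless} if $\mathcal S=\mathcal U$. Larger state spaces describe, for example, non-backtracking walks.

The initial model $\omega_0$ is deterministic. Visit $k$ starts from $\omega_{k,0}=\omega_k$ and computes
\begin{equation}\label{eq:update}
\omega_{k,i+1}=\omega_{k,i}-\eta_k\big(\nabla\LL_{s_k}(\omega_{k,i})+\xi_{k,i}\big),\quad 0\le i<\ell_k,
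\qquad \omega_{k+1}=\omega_{k,\ell_k}.
\end{equation}
The number $\ell_k\in[\ell,\ell_{\max}]$ may be chosen on arrival from the whole history. We set $\eta_k=\gamma/\ell_k$, so that every visit has total step $\gamma$, in the spirit of~\cite{FedNova}. For $\ell_k\equiv\ell$ this is the constant step-size algorithm of~\cite{XL}.

Let $\F_k$ be the history on arrival, which includes $s_k$, $\omega_k$ and $\ell_k$. Let $\G_k$ be the history on departure, so that $\F_k\subset\G_k\subset\F_{k+1}$. Given $\G_k$, the next state has law $P_k(s_k,\cdot)$, where the stochastic matrix $P_k$ is $\G_k$-measurable. We write
\[
\Err=\frac1K\sum_{k=0}^{K-1}\E\|\nabla\LL(\omega_k)\|^2,\qquad g(\omega,s)=\nabla\LL_s(\omega)-\nabla\LL(\omega).
\]
The next two assumptions are in force throughout.

\begin{assumption}[Smoothness and Initial Gap]\label{as:smooth}
Every $\nabla\LL_u$ is $\beta$-Lipschitz. There is a number $\LL^\star\le\inf\LL$ with $\LL(\omega_0)-\LL^\star\le\Delta$.
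\end{assumption}

\begin{assumption}[SGD Noise]\label{as:noise}
Given everything that precedes it, $\xi_{k,i}$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

In the notation of~\cite{XL}, mini-batch sampling satisfies Assumption~\ref{as:noise} with $\sigma^2=2\Theta^2\sigma_{\mathsf{max}}$.

For a scalar or vector function $f$ on $\mathcal S$ and a distribution $\pi$, put $\pi f=\sum_s\pi_sf(s)$, $\|f\|_\pi^2=\sum_s\pi_s\|f(s)\|^2$ and $\|f\|_\infty=\max_s\|f(s)\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants, and $c,C$ denote positive universal constants.

\begin{definition}[Parameters of a Walk]\label{def:par}
Let $P$ be irreducible with stationary distribution $\pi$. Let $\Pi$ be the matrix with every row equal to $\pi$, and let $Z=(I-P+\Pi)^{-1}-\Pi$. Let $\mathcal V$ be the set of real functions $\varphi$ of the current node with $\pi\varphi=0$ and $\|\varphi\|_\pi\le1$. Define
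\[
\nu=\max_{\varphi\in\mathcal V}\big(\|Z\varphi\|_\pi^2-\|PZ\varphi\|_\pi^2\big),\qquad
\kappa=\max_{\varphi\in\mathcal V}\|Z\varphi\|_\pi,\qquad
\tau=\max\Big\{1,\ \max_{s,s'}\frac{-Z(s,s')}{\pi_{s'}}\Big\}.
\]
We call $P$ \emph{balanced} if $\pi$ gives each node $u$ probability $p_u$.
\end{definition}

We will use $(I-P)Z=Z(I-P)=I-\Pi$ and $Z\Pi=\Pi Z=0$. The number $\nu$ is the largest asymptotic variance of a function in $\mathcal V$. Apart from the truncation at $1$, the number $\tau$ is the stopping-rule mixing time of Lov\'asz and Winkler~\cite{LW}. By its definition,
\begin{equation}\label{eq:Q}
Q=\Pi+Z/\tau\ \text{ is a stochastic matrix with }\ \pi Q=\pi .
\end{equation}
Hence $Z=\tau Q(I-\Pi)$ has norm at most $\tau$ on $L^2(\pi)$, and $\|Z\|_\infty\le2\tau$. Since $PZ\varphi=Z\varphi-\varphi$ on $\mathcal V$, we get $\nu\le2\kappa\le2\tau$.

\head{$\star$ Scope of This Work:}
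We study the update~\eqref{eq:update} with one walker and a constant $\gamma$. Our lower bounds concern this algorithm. They do not apply to other step-size schedules or to variance-reduced methods.

\section{$\mathbb{X}$-Learning with a Fixed Transition Matrix}

In this section $P_k\equiv P$, where $P$ is irreducible.

\begin{assumption}[Mean-Square Dissimilarity along the Run]\label{as:het}
We have $\|g(\omega_0,\cdot)\|_\pi^2\le\X^2$ and $\frac1K\sum_{k<K}\E\|g(\omega_k,\cdot)\|_\pi^2\le\X^2$. Moreover, $\|\pi g(\omega,\cdot)\|\le b$ for all $\omega$.
\end{assumption}

A balanced walk has $b=0$. The hypotheses of Corollary~1 of~\cite{XL} imply this assumption with $\X=\max_u\X_u$ and $b=2N\eta\X$, where $\X_u$ are the node-wise dissimilarity bounds and $\eta$ is the step-size used there.

\begin{theorem}[Convergence of \XL\ on Every Chain]\label{th:main}
Let Assumption~\ref{as:het} hold and let $1/K\le\beta\gamma\le1/(2000\tau)$. If $s_0\sim\pi$, then
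\begin{equation}\label{eq:main}
\Err\lesssim
\underbrace{\frac{\Delta}{\gamma K}}_{(a)}
+\underbrace{\beta\gamma\frac{\sigma^2}{\ell}}_{(b)}
+\underbrace{\beta\gamma\,\nu\X^2}_{(c)}
+\underbrace{(\beta\gamma\,\kappa\X)^2}_{(d)}
+\underbrace{b^2}_{(e)} .
\end{equation}
For any other law of $s_0$, the bound holds after adding $\beta\gamma\tau^2\|g(\omega_0,\cdot)\|_\infty^2/K$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\head{Interpretation of the Result:}
Terms $(a)$ and $(b)$ are those of centralized SGD with $K\ell$ iterations, so the walk does not amplify the SGD noise. Term $(c)$ is the cost of imbalances in the visit counts that accumulate over time. Term $(d)$ is the cost of imbalances that the walk later corrects. Term $(e)$ is present only for unbalanced walks. The mixing parameter $\tau$ appears in none of the five terms, and neither does the heterogeneity of the worst node.

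Because Assumption~\ref{as:het} concerns only the models actually visited, it can be verified from the descent of the loss. This argument is used for independent sampling in~\cite{Khaled}.

\begin{corollary}[Convergence without a Dissimilarity Assumption]\label{cor:free}
Let every $\LL_u$ be nonnegative, let $P$ be balanced, let $s_0\sim\pi$, and put $\Delta=\LL(\omega_0)>0$. Set
\[
B=\tau+\sqrt{\nu K}+(\kappa^2K)^{1/3}+\sqrt{\sigma^2K/(\ell\beta\Delta)} .
\]
There is a universal $c$ such that, for $\beta\gamma=c/B$ and $K\ge B/c$,
\[
\Err\lesssim\sqrt{\frac{\beta\Delta\sigma^2}{K\ell}}
+\beta\Delta\left(\sqrt{\frac\nu K}+\Big(\frac\kappa K\Big)^{2/3}+\frac\tau K\right).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\head{Interpretation of the Result:}
For smooth nonnegative losses, the gradient bound and both dissimilarity assumptions of~\cite{XL} can be dropped.

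\section{$\mathbb{X}$-Learning with Time-Varying Transition Matrices}

The perception-aware walker of~\cite{XL} selects $P_k$ from its current accuracy, which is a discontinuous function of the model. We therefore place no continuity condition on the selection rule. Write $\pi_k$, $\Pi_k$, $Z_k$ and $\nu(P_k)$ for the objects of Definition~\ref{def:par} attached to $P_k$.

\begin{assumption}[Adaptive Routing]\label{as:ad}
There are constants $\rho\ge1$, $\nu$, $\X$, $\X_\infty$ and $b$ such that, almost surely, every $P_k$ is irreducible and, for all $k$ and $\omega$,
\[
\|Z_k\|_\infty\le\rho,\quad \nu(P_k)\le\nu,\quad \|g(\omega,\cdot)\|_{\pi_k}\le\X,\quad
\|g(\omega,\cdot)\|_\infty\le\X_\infty,\quad \|\pi_kg(\omega,\cdot)\|\le b .
\]
The changes $\delta_k=\min\{1,\rho\|P_k-P_{k-1}\|_\infty\}$ satisfy $\frac1K\sum_{k=1}^{K-1}\E\delta_k^2\le\delta^2$.
\end{assumption}

From now on, let $v=\nu\X^2+\sigma^2/\ell$.

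\begin{theorem}[Convergence of \XL\ under Adaptive Routing]\label{th:ad}
Let Assumption~\ref{as:ad} hold, and let $s_0$ have any law.

\noindent (i) If $1/K\le\beta\gamma\le1/4$, then
\begin{equation}\label{eq:ad}
\Err\lesssim\frac{\Delta}{\gamma K}+\beta\gamma v+(\beta\gamma\rho\X_\infty)^2+b^2+(\rho\,\delta\,\X_\infty)^2 .
\end{equation}
(ii) Let $b=0$, $\gamma=\alpha/\sqrt K$ and $\delta^2=o(1/\sqrt K)$, with $\alpha>0$ and all other parameters fixed. Then, uniformly over the losses and the dimension $M$,
\[
\Err\le\Big(\frac\Delta\alpha+\frac{\alpha\beta v}{2}+o(1)\Big)\frac1{\sqrt K}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ad}.
\end{proof}

\head{Interpretation of the Result:}
Adaptation costs only the last term of~\eqref{eq:ad}. For balanced matrices, the rate $O(1/\sqrt K)$ holds whenever $\sum_{k<K}\E\|P_k-P_{k-1}\|_\infty^2=O(\sqrt K)$. The walker may therefore change its matrix by $k^{-1/4}$ at every jump $k$, or replace it outright $\sqrt K$ times. For unbalanced matrices the term $b^2$ remains.

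\section{Tightness of the Convergence Analysis}\label{sec:tight}

Fix a balanced irreducible $P$, and let $s_0\sim\pi$ and $\ell_k\equiv\ell$. Let $\W(\gamma)$ be the supremum of $\Err$ over all dimensions, initial models, losses and noises that satisfy Assumptions~\ref{as:smooth} and~\ref{as:noise} and $\sup_\omega\|g(\omega,\cdot)\|_\pi\le\X$. Let $\mathsf K(\eps)$ be the least $K$ such that $\W(\gamma)\le\eps$ for some $\gamma>0$.

\begin{theorem}[Lower Bound for Every Chain]\label{th:low}
Let $K\ge2$, $\beta\gamma K\ge1$ and $\theta=\min\{1,\beta\gamma\}$. If the walker is stateless, or if $\beta\gamma\le1/(16\tau)$, then
\[
\W(\gamma)\gtrsim\frac{\Delta}{\gamma K}+\theta\frac{\sigma^2}{\ell}+\X^2\min\{1,\ \theta\nu+\theta^2\kappa^2\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\begin{corollary}[Exact Worst-Case Rate of \XL]\label{cor:exact}
For every balanced irreducible $P$, the following hold.

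\noindent (i) If $1/K\le\beta\gamma\le1/(2000\tau)$, then $\W(\gamma)\asymp\Delta/(\gamma K)+\beta\gamma v+(\beta\gamma\kappa\X)^2$.

\noindent (ii) $\lim_{K\to\infty}\sqrt K\,\inf_{\gamma>0}\W(\gamma)=\sqrt{2\beta\Delta v}$.

\noindent (iii) Let the walker be stateless and let $0<\eps\le c\min\{\X^2,\beta\Delta\}$. With $\mathsf K_0$ as in~\eqref{eq:intro2} and $p_{\min}=\min_up_u$,
\[
\mathsf K_0(\eps)\lesssim\mathsf K(\eps)\lesssim\mathsf K_0(\eps)+\tau\beta\Delta/\eps,
\qquad \tau\lesssim\kappa\log(2/p_{\min}).
\]
In particular, $\mathsf K(\eps)\asymp\mathsf K_0(\eps)$ if also $\eps\le\X^2/\log^2(2/p_{\min})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\head{Interpretation of the Result:}
Table~\ref{tab} evaluates the two parameters for some standard walks. The ring walk that advances with probability $1/2$ has mixing time of order $N^2$, so mixing-time bounds call for at least of order $N^2\beta\Delta\X^2/\eps^2$ jumps. By part~(ii), its leading term is exactly that of independent sampling. On a bounded-degree expander with uniform weights, part~(iii) gives $O(\beta\Delta(\X^2/\eps^2+\log N/\eps))$ jumps for $\sigma=0$, even if the heterogeneity is concentrated at one node.

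Theorem~\ref{th:low} also shows that the explicit bound in Corollary~1 of~\cite{XL} cannot hold for all ergodic chains. Take two equally weighted nodes with switching probability $1/K$, and let $\sigma=0$ and $\gamma=\alpha/\sqrt K$. Then $\kappa=K/2$, so the error stays of order $\X^2$. The gradients in this example are bounded along the run, and that bound tends to zero.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Stateless walk & $\nu$ & $\kappa$\\
\hline
Independent sampling & $1$ & $1$\\
Reversible, second largest eigenvalue $\lambda_2$ & $(1+\lambda_2)/(1-\lambda_2)$ & $1/(1-\lambda_2)$\\
Ring: advance with probability $1/2$, otherwise stay & $1$ & $\asymp N$\\
Ring: always advance & $0$ & $\asymp N$\\
\hline
\end{tabular}
\caption{The two parameters that determine the rate, obtained by diagonalizing $P$.}
\label{tab}
\end{table}

Our last result concerns the cost of adaptation in~\eqref{eq:ad}.

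\begin{theorem}[Lower Bound for Adaptive Routing]\label{th:adlow}
Let $\rho$ be a positive multiple of $16$, let $0<\delta\le1/\rho$, and let $\theta=\min\{1,\beta\gamma\}$. There are losses and a routing rule on two nodes that satisfy Assumption~\ref{as:ad} with $b=\sigma=0$, $\nu=2\rho$ and $\X_\infty=\X$, such that $\Err\gtrsim(\rho\,\delta\,\X)^2$ for all $K\ge512(\rho+2/\theta)/(\rho\delta)$. Consequently, if $\rho$ is fixed and $\delta^2\sqrt K\to\infty$, no choice of $\gamma$ gives worst-case error $O(1/\sqrt K)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adlow}.
\end{proof}

\head{Interpretation of the Result:}
Every matrix in this example is balanced. The bias comes from the correlation between the changes of the matrix and the position of the walker. The budget $\sqrt K$ for the squared changes therefore cannot be enlarged.

\begin{tcolorbox}[colback=white,colframe=black,colbacktitle=black,
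title=\centering\small Box 1: Future Research Directions,fonttitle=\bfseries]
\begin{itemize}
\item \textbf{\textit{General Schedules:}} We have not determined whether a varying total step $\gamma_k$ can improve on~\eqref{eq:intro1} or~\eqref{eq:intro2}.
\item \textbf{\textit{Adaptive Routing with Atypical Nodes:}} Theorem~\ref{th:ad} uses $\X_\infty$. Replacing it by $\X$ would call for a version of Lemma~\ref{lem:dec} for changing matrices.
\end{itemize}
\end{tcolorbox}

\section{Conclusion}
We determined how the transition matrix affects single-walker \XL. The asymptotic variance fixes the coefficient of $1/\sqrt K$, and the relaxation time fixes the next term. We also found how quickly a walker may revise its transition matrix without losing this rate.

\begin{thebibliography}{99}\small
\bibitem{XL} A.~Salihovic, P.~Abdisarabshali, M.~Langberg, S.~Hosseinalipour. From federated learning to $\mathbb X$-learning: Breaking the barriers of decentrality through random walks. arXiv:2509.03709 (2025).
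\bibitem{Johansson} B.~Johansson, M.~Rabi, M.~Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. \textit{SIAM J. Optim.} 20 (2009).
\bibitem{SunSunYin} T.~Sun, Y.~Sun, W.~Yin. On Markov chain gradient descent. \textit{NeurIPS} (2018).
\bibitem{Even} M.~Even. Stochastic gradient descent under Markovian sampling schemes. \textit{ICML} (2023).
\bibitem{Dorfman} R.~Dorfman, K.~Y.~Levy. Adapting to mixing time in stochastic optimization with Markovian data. \textit{ICML} (2022).
\bibitem{Beznosikov} A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, E.~Moulines. First order methods with Markovian noise: From acceleration to variational inequalities. \textit{NeurIPS} (2023).
\bibitem{Sarkar} D.~Sarkar, A.~Chakrabartty, V.~Aggarwal. High-probability PL-SGD with Markovian noise: Optimal mixing and tail dependence. arXiv:2606.26316 (2026).
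\bibitem{Biyikoglu} Y.~A.~Biyikoglu, R.~Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433 (2026).
\bibitem{SunWei1} Z.~Sun, E.~Wei. Improved lower bounds for first-order stochastic non-convex optimization under Markov sampling. \textit{ICML} (2025).
\bibitem{SunWei2} Z.~Sun, E.~Wei. Learning from a single Markovian trajectory: Optimality and variance reduction. \textit{NeurIPS} (2025).
\bibitem{Gholami} P.~Gholami, H.~Seferoglu. A tale of two learning algorithms: Multiple stream random walk and asynchronous gossip. arXiv:2504.09792 (2025).
\bibitem{Koloskova} A.~Koloskova, N.~Doikov, S.~U.~Stich, M.~Jaggi. On convergence of incremental gradient for non-convex smooth functions. \textit{ICML} (2024).
\bibitem{Mishchenko} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \textit{NeurIPS} (2020).
\bibitem{Ghadimi} S.~Ghadimi, G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \textit{SIAM J. Optim.} 23 (2013).
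\bibitem{Drori} Y.~Drori, O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \textit{ICML} (2020).
\bibitem{Hu} J.~Hu, V.~Doshi, D.~Y.~Eun. Efficiency ordering of stochastic gradient descent. \textit{NeurIPS} (2022).
\bibitem{Chatterjee} S.~Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876 (2023).
\bibitem{Karimi} B.~Karimi, B.~Miasojedow, E.~Moulines, H.-T.~Wai. Non-asymptotic analysis of biased stochastic approximation scheme. \textit{COLT} (2019).
\bibitem{Singh} R.~Singh, S.~Chandak, E.~Moulines, V.~S.~Borkar, N.~Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274 (2026).
\bibitem{Benveniste} A.~Benveniste, M.~M\'etivier, P.~Priouret. \textit{Adaptive Algorithms and Stochastic Approximations}. Springer (1990).
\bibitem{Andrieu} C.~Andrieu, E.~Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \textit{Ann. Appl. Probab.} 16 (2006).
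\bibitem{FedNova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, H.~V.~Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. \textit{NeurIPS} (2020).
\bibitem{LW} L.~Lov\'asz, P.~Winkler. Efficient stopping rules for Markov chains. \textit{STOC} (1995).
\bibitem{Khaled} A.~Khaled, P.~Richt\'arik. Better theory for SGD in the nonconvex world. \textit{TMLR} (2023).
\bibitem{RdF} J.~L.~Rubio de Francia. Factorization theory and $A_p$ weights. \textit{Amer. J. Math.} 106 (1984).
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We begin with three lemmas. The first two allow time-varying matrices and are used again in Appendix~\ref{app:ad}. For the analysis, continue the run beyond visit $K-1$ with the matrix $P_{K-1}$ and zero noise, so that $\delta_k=0$ for $k\ge K$. All iterates have finite second moments, because the gradients grow at most linearly.

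Fix an integer $1\le m\le K$, put $T=\gamma m$, and assume $a:=\beta T\le1/4$. For the window of visits $k,\dots,k+m-1$, define
\begin{equation}\label{eq:H}
G_k=\|\nabla\LL(\omega_k)\|,\qquad S_{k,j}=\sum_{i=k}^{k+j-1}g(\omega_k,s_i),\qquad
H_k^2=\frac1{m^2}\Big(\|S_{k,m}\|^2+\frac1m\sum_{j=1}^m\|S_{k,j}\|^2\Big).
\end{equation}
Let $T\Xi_k$ be the largest norm of an initial partial sum of the terms $\eta_i\xi_{i,i'}$ of this window, taken in chronological order. Doob's inequality gives $\E\Xi_k^2\le4\sigma^2/(m\ell)$. Put $J_k=2H_k+\Xi_k$. For a random sequence $x$, write $\Sigma[x]=\E[mx_0+\sum_{k<K}x_k]$. Then
\begin{equation}\label{eq:JH}
\Sigma[J^2]\le8\Sigma[H^2]+16K\sigma^2/(m\ell).
\end{equation}

\begin{lemma}[Descent over a Window]\label{lem:win}
For every routing rule and every $k$,
\begin{align}
\max\Big\{\|\omega_{k+m}-\omega_k\|^2,\ \frac1m\sum_{j<m}\|\omega_{k+j}-\omega_k\|^2\Big\}&\le4T^2(G_k+J_k)^2,\label{eq:move}\\
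\LL(\omega_{k+m})-\LL(\omega_k)&\le-\tfrac14TG_k^2+\tfrac94TJ_k^2.\label{eq:desc}
\end{align}
Moreover,
\begin{equation}\label{eq:sum}
\frac1m\sum_{j<m}\big(\LL(\omega_j)-\LL^\star\big)\le3\Delta+2TJ_0^2,\qquad
\Sigma[G^2]\le\frac{13\Delta}\gamma+9\Sigma[J^2].
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j<m$ let $r_j=T^{-1}\max_{0\le i\le\ell_{k+j}}\|\omega_{k+j,i}-\omega_k\|$, and let $R^2=\frac1m\sum_jr_j^2$. Sum~\eqref{eq:update} and compare each gradient with its value at $\omega_k$. With $t=i/\ell_{k+j}$, this gives
\begin{equation}\label{eq:expand}
\omega_k-\omega_{k+j,i}=\gamma(j+t)\nabla\LL(\omega_k)+\gamma\big((1-t)S_{k,j}+tS_{k,j+1}\big)+\text{noise}+\text{drift}.
\end{equation}
The noise has norm at most $T\Xi_k$. By smoothness, the drift has norm at most $\beta\gamma\sum_{j'<m}Tr_{j'}\le aTR$. Thus
\[
r_j\le G_k+m^{-1}\max\{\|S_{k,j}\|,\|S_{k,j+1}\|\}+\Xi_k+aR .
\]
Taking the root mean square over $j$ gives $R\le G_k+J_k+aR$, so $R\le2(G_k+J_k)$.

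At the end of the window, \eqref{eq:expand} reads $\omega_{k+m}=\omega_k-T(\nabla\LL(\omega_k)+e)$ with $\|e\|\le J_k+aR\le\frac12G_k+\frac32J_k$. These two estimates prove~\eqref{eq:move}. Since $\beta T\le1$, smoothness gives
\[
\LL(\omega_{k+m})-\LL(\omega_k)\le-T\langle\nabla\LL(\omega_k),\nabla\LL(\omega_k)+e\rangle+\tfrac T2\|\nabla\LL(\omega_k)+e\|^2
=-\tfrac T2G_k^2+\tfrac T2\|e\|^2 .
\]
Now~\eqref{eq:desc} follows from $\|e\|^2\le\frac12G_k^2+\frac92J_k^2$.

Assumption~\ref{as:smooth} implies $G_0^2\le2\beta\Delta$, and hence $\LL(\omega_j)-\LL^\star\le2\Delta+\beta\|\omega_j-\omega_0\|^2$. Averaging over $j<m$ and using~\eqref{eq:move} gives the bound $2\Delta+16a^2\Delta+8aTJ_0^2$, which proves the first part of~\eqref{eq:sum}. Finally,
\begin{equation}\label{eq:tele}
\sum_{k<K}\big(\LL(\omega_k)-\LL(\omega_{k+m})\big)=\sum_{j<m}\big(\LL(\omega_j)-\LL(\omega_{K+j})\big)\le\sum_{j<m}\big(\LL(\omega_j)-\LL^\star\big).
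\end{equation}
Summing~\eqref{eq:desc} therefore gives $\sum_{k<K}G_k^2\le12\Delta/\gamma+8mJ_0^2+9\sum_{k<K}J_k^2$. Adding $mG_0^2\le\Delta/\gamma$ completes the proof.
\end{proof}

\begin{lemma}[Sums along an Adaptive Walk]\label{lem:mart}
Fix $k$, and let $f$ be an $\F_k$-measurable vector function of the current node. Suppose that, almost surely and for all $i\ge k$, the matrix $P_i$ is irreducible and
\[
\|Z_i\|_\infty\le\rho,\quad\nu(P_i)\le\nu,\quad\|f\|_{\pi_i}\le\X,\quad\|f\|_\infty\le X,\quad\|\pi_if\|\le b,
\]
where $\rho\ge1$. Put $h_i=Z_if$ and $V_k=1+\sum_{i=k+1}^{k+m-1}\delta_i$. For $1\le j\le m$, the martingale $\mathcal M_j=\sum_{i=k}^{k+j-1}[h_i(s_{i+1})-P_ih_i(s_i)]$ satisfies
\[
\Big\|\sum_{i=k}^{k+j-1}f(s_i)-\mathcal M_j\Big\|\le mb+C\rho XV_k,\qquad
\E\|\mathcal M_j\|^2\le m\nu\X^2+C\rho^2X^2\,\E V_k .
\]
\end{lemma}

\begin{proof}
Say that a sequence $(\phi_i)$ of functions or matrices has \emph{size} $A$ if $\|\phi_i\|_\infty\lesssim A$ and $\|\phi_i-\phi_{i-1}\|_\infty\lesssim A\delta_i$. Sizes multiply under products. For irreducible $P$ and $P'$, writing $P'-P=(I-P)-(I-P')$ gives the standard identities
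\[
\Pi'-\Pi=\Pi'(P'-P)Z,\qquad Z'-Z=Z'(P'-P)Z-\Pi'(P'-P)Z^2 .
\]
Hence $(\Pi_i)$ has size $1$ and $(Z_i)$ has size $\rho$. It follows that $\tilde f_i=f-\pi_if$ has size $X$ and $h_i$ has size $\rho X$.

For $\G_i$-measurable functions $\phi_i$, with sums over $k\le i<k+j$, we have
\begin{equation}\label{eq:poisson}
\begin{aligned}
\sum_i(I-P_i)\phi_i(s_i)={}&\sum_i\big[\phi_i(s_{i+1})-P_i\phi_i(s_i)\big]\\
&+\phi_k(s_k)-\phi_{k+j-1}(s_{k+j})+\sum_{i>k}(\phi_i-\phi_{i-1})(s_i).
\end{aligned}
\end{equation}
The first sum on the right is a martingale. If $(\phi_i)$ has size $A$, the second line has norm at most $CAV_k$. Taking $\phi_i=h_i$, for which $(I-P_i)h_i=\tilde f_i$, proves the first claim.

For the second claim, $\E\|\mathcal M_j\|^2=\E\sum_iw_i(s_i)$, where $w_i=P_i\|h_i\|^2-\|P_ih_i\|^2$ and the norms are taken pointwise. The function
\[
q_i=\|h_i\|^2-\|P_ih_i\|^2=2\langle\tilde f_i,h_i\rangle-\|\tilde f_i\|^2
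\]
has size $\rho X^2$. Applying the definition of $\nu$ to each coordinate gives $\pi_iq_i\le\nu\X^2$. The sequence $\phi_i=Z_iq_i-\|h_i\|^2$ has size $\rho^2X^2$ and satisfies $(I-P_i)\phi_i=w_i-\pi_iq_i$. Taking expectations in~\eqref{eq:poisson} for this sequence proves the claim.
\end{proof}

The next lemma compares a history-dependent function at the walker's position with its stationary mean square. The error depends on how fast the function changes. The majorant used in the proof is an instance of the iteration of Rubio de Francia~\cite{RdF}.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $P_k\equiv P$. Let $\psi_k:\mathcal S\to[0,\infty)$ be $\F_k$-measurable and square integrable, with $\psi_0$ deterministic. Put $I_0=\|\psi_0\|_\pi^2$ if $s_0\sim\pi$, and $I_0=\|\psi_0\|_\infty^2$ otherwise. Then
\[
\sum_{k<K}\E\psi_k(s_k)^2\le4\sum_{k<K}\E\|\psi_k\|_\pi^2+16\tau^2\sum_{k=1}^{K-1}\E\|\psi_k-\psi_{k-1}\|_\infty^2+4\tau I_0 .
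\]
\end{lemma}

\begin{proof}
With $Q$ from~\eqref{eq:Q}, let $\bar Q=\sum_{j\ge0}2^{-j-1}Q^j$. This matrix is stochastic and preserves $\pi$. Entrywise, $\bar Q\ge I/2$ and $Q\bar Q\le2\bar Q$. Put $\Psi_k=(\bar Q\psi_k^2)^{1/2}$ and $d_k=\|\psi_k-\psi_{k-1}\|_\infty$. Then
\[
\psi_k^2\le2\Psi_k^2,\qquad\|\Psi_k\|_\pi=\|\psi_k\|_\pi,\qquad\|\Psi_k-\Psi_{k-1}\|_\infty\le d_k,\qquad Q\Psi_k\le(Q\Psi_k^2)^{1/2}\le\sqrt2\,\Psi_k .
\]
The third relation is Minkowski's inequality, and the fourth uses Jensen's inequality.

Since $I-\Pi=\tau(Q-PQ)$ and $\Psi_k$ is $\F_k$-measurable,
\[
\E\Psi_k(s_k)^2-\E\|\Psi_k\|_\pi^2=\tau\,\E\big[Q\Psi_k^2(s_k)-Q\Psi_k^2(s_{k+1})\big].
\]
Sum over $k<K$ and discard the last, nonpositive, boundary term. As $\E\,Q\Psi_0^2(s_0)\le I_0$, we obtain
\[
\sum_{k<K}\E\Psi_k(s_k)^2\le\sum_{k<K}\E\|\psi_k\|_\pi^2+\tau I_0+\tau\sum_{k=1}^{K-1}\E\,Q(\Psi_k^2-\Psi_{k-1}^2)(s_k).
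\]
Pointwise, $\Psi_k^2-\Psi_{k-1}^2\le2d_k\Psi_k$. Therefore
\[
\tau Q(\Psi_k^2-\Psi_{k-1}^2)\le2\sqrt2\,\tau d_k\Psi_k\le\tfrac12\Psi_k^2+4\tau^2d_k^2 .
\]
Move the terms $\frac12\E\Psi_k(s_k)^2$ to the left and use $\psi_k^2\le2\Psi_k^2$.
\end{proof}

We now prove the theorem. Take $m=\lfloor1/(1000\beta\gamma)\rfloor$. Then $\tau\le1/(2000\beta\gamma)\le m\le K$ and $a\le10^{-3}$. Let $\Lambda=\Sigma[(G+J)^2]$, which is finite. By~\eqref{eq:sum} and~\eqref{eq:JH},
\begin{equation}\label{eq:Lam}
K\Err\le\Lambda\le\frac{26\Delta}\gamma+160\,\Sigma[H^2]+\frac{320K\sigma^2}{m\ell}.
\end{equation}

\head{Step 1 (a frozen model).}
Let $\psi(\omega,s)^2$ be the expectation of the expression for $H_0^2$ in~\eqref{eq:H}, with $\omega$ in place of $\omega_0$ and the chain started at $s$. The Markov property gives $\E[H_k^2\mid\F_k]=\psi(\omega_k,s_k)^2$. Since $g(\cdot,s)$ is $2\beta$-Lipschitz, Minkowski's inequality gives
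\begin{equation}\label{eq:lip}
\|\psi(\omega,\cdot)-\psi(\omega',\cdot)\|_\infty^2\le8\beta^2\|\omega-\omega'\|^2 .
\end{equation}
For $f=g(\omega,\cdot)$ and $h=Zf$, identity~\eqref{eq:poisson} becomes
\begin{equation}\label{eq:stat}
\sum_{i<j}f(s_i)=j\,\pi f+\mathcal M_j+h(s_0)-h(s_j).
\end{equation}
For the stationary chain, $\E\|\mathcal M_j\|^2=j(\|h\|_\pi^2-\|Ph\|_\pi^2)\le j\nu\|f\|_\pi^2$ and $\|h\|_\pi\le\kappa\|f\|_\pi$. Hence
\[
\|\psi(\omega,\cdot)\|_\pi^2\le6b^2+\Big(\frac{6\nu}m+\frac{24\kappa^2}{m^2}\Big)\|g(\omega,\cdot)\|_\pi^2 .
\]
Put $A^2=6b^2+(6\nu/m+24\kappa^2/m^2)\X^2$. By Assumption~\ref{as:het}, $\|\psi(\omega_0,\cdot)\|_\pi^2\le A^2$ and $\sum_{k<K}\E\|\psi(\omega_k,\cdot)\|_\pi^2\le KA^2$.

\head{Step 2 (a slowly moving model).}
Set $\omega_j=\omega_0$ for $j<0$, and let $\bar\omega_k=\frac1m\sum_{i=0}^{m-1}\omega_{k-i}$. Then
\[
\|\omega_k-\bar\omega_k\|^2\le\frac1m\sum_{i<m}\|\omega_k-\omega_{k-i}\|^2,\qquad m(\bar\omega_k-\bar\omega_{k-1})=\omega_k-\omega_{k-m}.
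\]
Sum the first relation, and the squared norm of the second, over $k<K$. Group the terms by their earlier index and apply~\eqref{eq:move}. In each sum, the terms with a negative earlier index total at most $\sum_{k<m}\|\omega_k-\omega_0\|^2\le4T^2m(G_0+J_0)^2$. Thus
\begin{equation}\label{eq:slow}
\sum_{k<K}\E\|\omega_k-\bar\omega_k\|^2\le4T^2\Lambda,\qquad
m^2\sum_{k=1}^{K-1}\E\|\bar\omega_k-\bar\omega_{k-1}\|^2\le4T^2\Lambda .
\end{equation}

\head{Step 3 (closing the estimate).}
Let $\psi_k=\psi(\bar\omega_k,\cdot)$. By~\eqref{eq:lip}, \eqref{eq:slow} and $\tau\le m$,
\begin{gather*}
\sum_{k<K}\E H_k^2\le2\sum_{k<K}\E\psi_k(s_k)^2+64a^2\Lambda,\\
\sum_{k<K}\E\|\psi_k\|_\pi^2\le2KA^2+64a^2\Lambda,\qquad
\tau^2\sum_{k=1}^{K-1}\E\|\psi_k-\psi_{k-1}\|_\infty^2\le32a^2\Lambda .
\end{gather*}
Lemma~\ref{lem:dec} and $\E H_0^2\le I_0$ now give $\Sigma[H^2]\le16KA^2+9mI_0+1600a^2\Lambda$. Insert this in~\eqref{eq:Lam}. Since $160\cdot1600\,a^2<1/2$, we obtain
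\begin{equation}\label{eq:final}
K\Err\le\Lambda\lesssim\frac\Delta\gamma+KA^2+mI_0+\frac{K\sigma^2}{m\ell}.
\end{equation}
If $s_0\sim\pi$, then $I_0\le A^2$. Otherwise, apply Lemma~\ref{lem:mart} from each starting state with $f=g(\omega_0,\cdot)$, $\rho=2\tau$ and $V_0=1$. It gives $I_0\lesssim A^2+\tau^2\|g(\omega_0,\cdot)\|_\infty^2/m^2$. Both claims of the theorem follow, because $m\le K$ and $1/m\asymp\beta\gamma$. \qed

\section{Proof of Corollary~\ref{cor:free}}\label{app:free}

Take $\LL^\star=0$ and $c\le1/2000$, so that $\gamma$ is in the range of Theorem~\ref{th:main}. Nonnegativity and smoothness give $\|\nabla\LL_u\|^2\le2\beta\LL_u$. Since $P$ is balanced, $\|g(\omega,\cdot)\|_\pi^2\le2\beta\LL(\omega)$. Hence Assumption~\ref{as:het} holds with $b=0$ and the finite number
\[
\X^2=2\beta\max\Big\{\Delta,\ \frac1K\sum_{k<K}\E\LL(\omega_k)\Big\}.
\]
Use the notation of Appendix~\ref{app:main}. For $k<K$, iterate~\eqref{eq:desc} along the residue class of $k$ modulo $m$. This gives
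\[
\LL(\omega_k)\le\LL(\omega_{k\bmod m})+\tfrac94T\sum_{k'<K,\ k'\equiv k}J_{k'}^2 .
\]
Each class has at most $2K/m$ members below $K$. So~\eqref{eq:sum} yields $\frac1K\sum_{k<K}\E\LL(\omega_k)\le6\Delta+5\gamma\Lambda$. By~\eqref{eq:final} and the choice $\beta\gamma=c/B$,
\[
\X^2\lesssim\beta\Delta+\beta\gamma\Lambda
\lesssim\beta\Delta+K(\beta\gamma)^2\frac{\sigma^2}\ell+K\big((\beta\gamma)^2\nu+(\beta\gamma)^3\kappa^2\big)\X^2
\le2\beta\Delta+2c^2\X^2 .
\]
The hidden constants do not depend on $c$. For $c$ small enough we get $\X^2\lesssim\beta\Delta$, and the same display then gives $\gamma\Lambda\lesssim\Delta$. Therefore $\Err\le\Lambda/K\lesssim\beta\Delta B/K$, which is the claim. \qed

\section{Proof of Theorem~\ref{th:ad}}\label{app:ad}

Let $m\le K$ satisfy $a\le1/4$. Lemma~\ref{lem:mart} with $f=g(\omega_k,\cdot)$ gives
\[
\E H_k^2\lesssim b^2+\nu\X^2/m+\rho^2\X_\infty^2\,\E V_k^2/m^2 .
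\]
By Cauchy--Schwarz, $V_k^2\le2+2m\sum_{i=k+1}^{k+m-1}\delta_i^2$. Together with~\eqref{eq:JH}, this gives
\begin{equation}\label{eq:V}
\frac{\Sigma[V^2]}{Km^2}\le\frac4{m^2}+4\delta^2,\qquad
\frac{\Sigma[J^2]}K\lesssim b^2+\frac vm+\rho^2\X_\infty^2\Big(\frac1{m^2}+\delta^2\Big).
\end{equation}
Part~(i) follows from~\eqref{eq:sum} with $m=\lfloor1/(4\beta\gamma)\rfloor$, which lies in $[1/(8\beta\gamma),K]$.

For part~(ii), take $m=\lceil K^{1/3}\rceil$ and $K$ large, so that $a=O(K^{-1/6})$. Here $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters. Write $\langle x\rangle=\frac1K\sum_{k<K}\E x_k$. By~\eqref{eq:expand} and Lemma~\ref{lem:mart},
\[
\omega_{k+m}=\omega_k-T\big(\nabla\LL(\omega_k)+\mu_k+e_k\big),\qquad
\|e_k\|\le C\rho\X_\infty V_k/m+2a(G_k+J_k),
\]
where $\mu_k$ is $\mathcal M_m/m$ plus $T^{-1}$ times the total noise of the window. The jump increments and the noise increments occur at distinct times of one filtration, so they are orthogonal. Hence
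\[
\E[\mu_k\mid\F_k]=0,\qquad\E\|\mu_k\|^2\le v/m+O(\E V_k/m^2).
\]
Part~(i) gives $\langle G^2\rangle=O(K^{-1/2})$. By~\eqref{eq:V}, $\langle V^2\rangle/m^2=o(K^{-1/2})$ and $\langle J^2\rangle=O(1/m)$. Since $K^{-1/2}=o(1/m)$, it follows that
\[
\langle\|e\|^2\rangle=o(K^{-1/2}),\qquad
\big\langle\|\nabla\LL(\omega)+\mu+e\|^2\big\rangle\le(v+o(1))/m .
\]
By smoothness,
\[
\E G_k^2\le\frac{\E[\LL(\omega_k)-\LL(\omega_{k+m})]}T+\E\big[G_k\|e_k\|\big]+\frac a2\,\E\|\nabla\LL(\omega_k)+\mu_k+e_k\|^2 .
\]
Average over $k<K$. By Cauchy--Schwarz, the second term contributes $o(K^{-1/2})$. Since $a/m=\beta\gamma$, the third contributes at most $\beta\gamma(v+o(1))/2$.

For the first term, $T\to0$ and $\E(G_0+J_0)^2=O(1)$, because $H_0\le\sqrt2\,\X_\infty$. Smoothness and~\eqref{eq:move} then give $\frac1m\sum_{j<m}\E[\LL(\omega_j)-\LL^\star]\le\Delta+o(1)$. By~\eqref{eq:tele}, the first term contributes at most $(\Delta+o(1))/(\gamma K)$. Substituting $\gamma=\alpha/\sqrt K$ proves part~(ii). \qed

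\section{Proof of Theorem~\ref{th:low}}\label{app:low}

We define the instance for any $\gamma>0$, any $0<\theta\le\min\{1,\beta\gamma\}$ and any $\varphi\in\mathcal V$, since it is used again below. Put $\lambda=\theta/\gamma\le\beta$ and $\varrho^2=\Delta/(\gamma K+1/\beta)$. Let $F$ be the Huber function with $F(0)=0$ and $F'(x)=\max\{-\varrho,\min\{\varrho,\beta x\}\}$. On $\mathbb R^3$, set
\[
\LL_u(x)=F(x_1)+\tfrac\lambda2(x_2^2+x_3^2)-\X\varphi(u)x_3,\qquad
\omega_0=\big(\varrho(\gamma K+1/\beta),0,0\big).
\]
The noise is $(0,\pm\sigma,0)$ with independent fair signs. These losses are $\beta$-smooth. Since $\sum_up_u\varphi(u)=0$, their dissimilarity is at most $\X$, and the initial gap is at most $\varrho^2(\gamma K+1/\beta)=\Delta$. The coordinates evolve separately, so their contributions to $\Err$ add.

\head{First coordinate.}
It decreases by $\gamma\varrho$ per visit and remains at least $\varrho/\beta$ for $K$ visits. Its contribution is exactly
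\begin{equation}\label{eq:huber}
\Delta/(\gamma K+1/\beta).
\end{equation}

\head{Second coordinate.}
With $r=\theta/\ell$, its gradient after $k$ visits has second moment
\begin{equation}\label{eq:noise}
\frac{\sigma^2r}{2-r}\big(1-(1-r)^{2k\ell}\big)\ge\frac{\theta\sigma^2}{2\ell}\big(1-e^{-2k\theta}\big).
\end{equation}

\head{Third coordinate.}
Its global gradient $y_k$ after $k$ visits satisfies
\begin{equation}\label{eq:y}
y_0=0,\qquad y_{k+1}=(1-w)y_k+w\X\varphi(s_k),\qquad w=1-(1-\theta/\ell)^\ell\in[\theta/2,\theta].
\end{equation}

Now take $\theta=\min\{1,\beta\gamma\}$. The hypotheses give $\theta K\ge1$ and $K\ge2$. Thus~\eqref{eq:huber} and~\eqref{eq:noise} yield the first two terms of the theorem. It remains to bound $Y^2=\frac1K\sum_{k<K}\E y_k^2$ from below.

Let $n=\max\{1,\lfloor1/(2\theta)\rfloor\}$, so that $1/(4\theta)\le n\le\min\{K/2,1/\theta\}$. Put $\Phi_j=\sum_{i<j}\varphi(s_i)$. For $j\le n$, \eqref{eq:y} gives
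\[
w\X\sum_{i=k}^{k+j-1}\varphi(s_i)=y_{k+j}-y_k+w\sum_{i=k}^{k+j-1}y_i .
\]
Take the root mean square over the walk and over $0\le k<K-n$. Each shifted copy of $y$ has norm at most $\sqrt2\,Y$. By stationarity,
\[
w\X\|\Phi_j\|_{L^2}\le\sqrt2(2+wn)Y\le3\sqrt2\,Y .
\]
Let $U$ be the maximum of $\|\Phi_j\|_{L^2}$ over $j\le n$ and $\varphi\in\mathcal V$. For a maximizing $\varphi$ we have $Y\gtrsim\theta\X U$. Let $\bar\kappa\le\tau$ be the norm of $Z$ on $L^2(\pi)$. For a stateless walker, $\bar\kappa=\kappa$.

\textit{Case 1: $n\ge4\bar\kappa$.} This includes the case $\beta\gamma\le1/(16\tau)$. For $\varphi\in\mathcal V$ and $h=Z\varphi$, we have $\E[\Phi_j\mid s_0]=(I-P^j)h(s_0)$. Hence $\|(I-P^j)h\|_\pi\le U$ for $j\le n$. Also,
\begin{equation}\label{eq:ces}
A_n:=\frac1n\sum_{j<n}P^j=\Pi+\frac1n(I-P^n)Z ,
\end{equation}
so $\|A_nh\|_\pi\le\|h\|_\pi/2$. Therefore $U\ge\|h-A_nh\|_\pi\ge\|h\|_\pi/2$, which gives $U\ge\kappa/2$. Next, apply~\eqref{eq:stat} to a function attaining $\nu$. It gives $\sqrt{n\nu}\le U+2\kappa\le5U$. We conclude that $Y^2\gtrsim\X^2(\theta\nu+\theta^2\kappa^2)$.

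\textit{Case 2: the walker is stateless and $n<4\kappa$.} Let $\varphi_0$ attain $\kappa$, and put $\varphi=Z\varphi_0/\kappa\in\mathcal V$. Then $\|\varphi\|_\pi=1$ and $\|(I-P)\varphi\|_\pi\le1/\kappa$, so $\E[\varphi(s_0)\varphi(s_i)]\ge1-i/\kappa$. For $j=\min\{n,\lceil\kappa\rceil\}\ge n/4$, this gives
\[
U\ge\E[\varphi(s_0)\Phi_j]\ge j/2\ge1/(32\theta).
\]
Hence $Y\gtrsim\X$. \qed

\section{Proof of Corollary~\ref{cor:exact}}\label{app:exact}

\noindent\textbf{Part (i).}
In this range $\theta=\beta\gamma$, and $\theta\nu+\theta^2\kappa^2\le1$ because $\nu\le2\kappa\le2\tau$. Combine Theorems~\ref{th:main} and~\ref{th:low}.

\head{Part (ii).}
Assumption~\ref{as:ad} holds with $\rho=2\tau$, $\X_\infty=\X/\sqrt{p_{\min}}$ and $b=\delta=0$. Theorem~\ref{th:ad}(ii), optimized over $\alpha$, bounds the limit superior by $\sqrt{2\beta\Delta v}$. This settles the case $v=0$.

Let $v>0$, and choose $\gamma=\gamma_K$ with $\W(\gamma)\le\inf_{\gamma'}\W(\gamma')+1/K$. Then $\W(\gamma)=O(K^{-1/2})$, so~\eqref{eq:huber} forces $\liminf\gamma\sqrt K>0$. Use the instance of Appendix~\ref{app:low}, with $\varphi$ attaining $\nu$ and
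\[
\theta=\min\big\{\beta\gamma,\ \sqrt{8\beta\Delta/(vK)}\big\}.
\]
Then $\theta\to0$, $\theta K\to\infty$ and $w/\theta\to1$.

By~\eqref{eq:y}, $y_k=\X\sum_{i<k}w(1-w)^{k-1-i}\varphi(s_i)$. With $h=Z\varphi$, each $\varphi(s_i)$ is a martingale difference of variance $\nu$ plus $h(s_i)-h(s_{i+1})$. The martingale part of $y_k$ has second moment
\[
\nu\X^2\,\frac{w}{2-w}\big(1-(1-w)^{2k}\big).
\]
Summation by parts bounds the $L^2$ norm of the other part by $2w\kappa\X$. Hence $Y^2\ge\theta\nu\X^2/2-o(\theta)$. Adding~\eqref{eq:huber} and the average of~\eqref{eq:noise} gives
\[
\W(\gamma)\ge(1-o(1))\Big(\frac\Delta{\gamma K}+\frac{\theta v}2\Big)\ge(1-o(1))\sqrt{\frac{2\beta\Delta v}K}.
\]
If $\theta=\beta\gamma$, the last step is the arithmetic--geometric mean inequality. Otherwise the term $\theta v/2$ suffices alone.

\head{Part (iii).}
For the upper bound, apply Theorem~\ref{th:main} with
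\[
\beta\gamma=c'\min\big\{1/\tau,\ \eps/v,\ \sqrt\eps/(\kappa\X)\big\},\qquad K=\lceil C\Delta/(\gamma\eps)\rceil,
\]
where $c'$ is a small universal constant and $C$ is large.

For the lower bound, suppose $\W(\gamma)\le\eps$. Then $K\ge2$, since $\|\nabla\LL(\omega_0)\|^2$ can equal $2\beta\Delta$. By~\eqref{eq:huber}, $\gamma K\ge\Delta/(2\eps)\ge1/\beta$, so Theorem~\ref{th:low} applies. We have $\kappa\ge1/2$, because $I-P$ has norm at most $2$ on $L^2(\pi)$. For small $c$, the theorem therefore forces $\theta\nu+\theta^2\kappa^2<1/4$ and $\theta=\beta\gamma<1$. It then gives $\beta\gamma v\lesssim\eps$ and $\beta\gamma\kappa\X\lesssim\sqrt\eps$. Hence $K\ge\Delta/(2\gamma\eps)\gtrsim\mathsf K_0(\eps)$.

It remains to bound $\tau$. Put $n=\lceil4\kappa\rceil$, $r=\lceil\log_2(2/p_{\min})\rceil$ and $D=A_n^r$. By~\eqref{eq:ces}, $D-\Pi$ has norm at most $2^{-r}$ on $L^2(\pi)$. Thus
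\[
|D(u,u')-p_{u'}|\le2^{-r}\sqrt{p_{u'}/p_u}\le p_{u'}/2 .
\]
So $D'=2D-\Pi$ is stochastic, and $D^j-\Pi=2^{-j}(D'^{\,j}-\Pi)$ for $j\ge0$. Write $D=\E P^t$ for a random integer $0\le t\le rn$. The matrix $\Gamma=\E\sum_{i<t}P^i$ is nonnegative, has row sums $\E t$, and satisfies $(I-P)\Gamma=I-D$. Consequently, entrywise,
\[
Z=Z(I-D)\sum_{j\ge0}(D^j-\Pi)=\Gamma\sum_{j\ge0}2^{-j}(D'^{\,j}-\Pi)\ge-2rn\,\Pi .
\]
Therefore $\tau\le2rn\lesssim\kappa\log(2/p_{\min})$. If $\eps\le\X^2/\log^2(2/p_{\min})$, this gives $\tau/\eps\lesssim\kappa\X/\eps^{3/2}$, which proves the last assertion. \qed

\section{Proof of Theorem~\ref{th:adlow}}\label{app:adlow}

Take a stateless walker on two equally weighted nodes $\pm1$. Put $n=\rho/16$ and $\chi=\rho\delta/32\le1/32$. Divide time into periods of $2n$ jumps. For $i=k\bmod2n$, let $t_k=\min\{i,2n-i\}/n$, and let $z_k=s_{k-i}$ be the node at which the current period began. At jump $k$, the walker switches nodes with probability
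\[
q_k=(1-\chi t_kz_k)/\rho\in[1/(2\rho),\,3/(2\rho)].
\]
Each $P_k$ is symmetric, and $Z_k=(I-\Pi)/(2q_k)$. Hence $b=0$, $\|Z_k\|_\infty\le\rho$ and $\nu(P_k)\le2\rho$. Since $t_k=0$ at the start of each period, $|t_kz_k-t_{k-1}z_{k-1}|\le1/n$ for all $k$. It follows that $\delta_k\le2\chi/n=\delta$.

The probability of any switch during a period is at most $2n\cdot3/(2\rho)<1/4$, so $\E[z_ks_k]\ge1/2$. Also, $\E s_{k+1}-\E s_k=-2\E[q_ks_k]$, so $\sum_{k<K}\E[q_ks_k]\ge-1$. The numbers $t_k$ sum to $n$ over each period. For $K\ge2n$ we therefore have
\[
\sum_{k<K}\E s_k\ge\chi\sum_{k<K}t_k\E[z_ks_k]-\rho\ge\frac{\chi K}8-\rho .
\]

Use the third coordinate of the instance in Appendix~\ref{app:low}, with $\varphi(u)=u$. By~\eqref{eq:y}, $|y_k|\le\X$ and $\sum_{k<K}y_k=\X\sum_{k<K}s_k-y_K/w$. The assumed lower bound on $K$ gives
\[
\frac1K\sum_{k<K}\E y_k\ge\X\Big(\frac\chi8-\frac{\rho+2/\theta}K\Big)\ge\frac{\chi\X}{16}.
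\]
By Jensen's inequality, $\Err\ge(\rho\delta\X/512)^2$.

Finally, let $\delta^2\sqrt K\to\infty$, and suppose that some step-sizes give worst-case error $O(1/\sqrt K)$. Then~\eqref{eq:huber} forces $1/\theta=O(\sqrt K)$. The condition on $K$ therefore holds for all large $K$, and the error is at least $(\rho\delta\X/512)^2$. This is not $O(1/\sqrt K)$, a contradiction. \qed

\end{document}
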